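# Self-Financing Exploration in Incentivized Online Learning: Tight Trade-offs Between Regret and Deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal pays agents with private costs to pull $K$ arms over $T$ slots. Utilization caps allow $\Phi$ pulls per slot on average. The mechanism of Wang, Gao and Huang bounds both the welfare regret and the principal's deficit by $\tilde O(\sqrt{K\Phi T})$. We determine how far the deficit can be reduced, assuming IID rewards and costs that are independent of each other, long horizons, and sub-linear cap violation. Let $1\le\Phi\le K$. Under slot-by-slot truthfulness, the smallest deficit compatible with that regret is $\tilde\Theta(\sqrt{KT/\Phi})$, a factor $\Phi$ lower. For a fixed system and a deficit $1\ll D\ll\sqrt T/\ln^4T$, the optimal regret is $(1+o(1))KT/(8eD)$, whatever the value of $\Phi$. Forward-looking agents change the answer. If each arm has one uncapped supplier with a fixed cost, truthfulness over the whole horizon raises the optimal regret in this regime to $\Theta(KT\ln K/D)$.

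## I. Introduction

### A. Background and Motivation

Wang, Gao and Huang [1] introduced IOL for applications such as crowdsensing and edge computing, where a learner must hire others to act. They ask for sub-linear regret and a non-negative expected profit for the principal. Their mechanism $\mathfrak A$ guarantees a profit of at least $-\tilde O(\sqrt{K\Phi T})$. The loss per slot therefore vanishes, but the total loss can grow with both the horizon and the capacity of the crowd.

Some loss is unavoidable, because the principal must pay to learn that an arm is worthless. This paper asks how much money the principal has to put at risk.

### B. Regret–Deficit Trade-off

A natural remedy lowers every reward estimate by a margin $s$. The deficit is then about $D=K/s$, and up to $s$ is forgone on each of $\Phi T$ pulls. This suggests a regret of $K\Phi T/D$.

The factor $\Phi$ can be removed. A market with high welfare has either one very profitable arm or many slightly profitable ones. In both cases it is cheap to find *some* profitable arm, and its earnings can pay for exploring the rest. The difficulty is to extract these earnings quickly from capped agents whose cost distributions are unknown.

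### C. Main Results and Key Contributions

Write $\rho=\min(\Phi,1)$. In the stochastic model of Section III, we prove the following.

- *Lower Bound:* With $\Phi\le K$ and small violation, a deficit $D\le K\sqrt{\rho T}/5$ forces regret $\Omega(T\min\{\Phi,\rho K/D\})$. In particular, the requirements of [1] cannot all hold exactly.
- *Self-Financing Mechanism:* For long horizons, a slot-by-slot truthful mechanism has regret $\tilde O(\rho KT/D+\sqrt{K\Phi T})$. Its cumulative loss never exceeds $D$ on any sample path.
- *Exact Constant:* For a fixed system and $1\ll D\ll\sqrt T/\ln^4T$, the optimal regret is $(1+o(1))\rho KT/(8eD)$. This holds whether costs are public or elicited slot by slot.
- *Price of Foresight:* With one uncapped, fixed-cost supplier per arm, truthfulness over the horizon multiplies this regret by $\Theta(\ln K)$.

Section II reviews earlier work and Section III gives the model. Section IV describes the mechanisms, Section V states their performance, and Section VI concludes. All proofs are in the appendices.

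## II. Related Works

### A. Exploration with Limited Losses

The closest result is due to Lattimore [2]. With one pull per slot, regret $D$ against a distinguished arm forces regret $\Omega(KT/D)$ against another, and this is tight up to constants. Conservative bandits [3] show a similar trade-off. From [2] we borrow shifted indices and harmonically decreasing budgets.

Riou, Honda and Sugiyama [4] study ruin probabilities in single-play bandits. They divide a budget among the arms and explore after accumulating a surplus. Our testing stage adapts this idea. Surplus also funds exploration in bandits with probing [5].

The models of [2]–[4] have no parallel pulls, caps or private costs. Our contribution is to show that these features leave the trade-off unchanged for $\Phi\ge1$, to find its constant, and to show that information rents do change it.

### B. Learning with Payments

Earning first and spending later is used for bilateral trade in [6]. Long-run incentives are studied under long-term constraints in [7] and for bandit procurement in [8]. Those two works concern regret and truthfulness rather than the smallest deficit. We also use sequential posted prices [9], random subsets of arms [10], Myerson's rent argument [11], and descending clocks [12].

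## III. System Model

### A. IOL Framework

There are $K$ arms and $N$ agents. Agent $n$ has a public cap $\phi_n\in(0,1]$, and $\Phi=\sum_n\phi_n$. An *instance* consists of two unknown distributions:

- Rewards $r_k^t\in[0,1]$ are independent across arms and IID across slots, with means $\bar r_k$. A reward is seen only when its arm is pulled.
- Cost matrices $\boldsymbol c^t\in[0,1]^{N\times K}$ are IID across slots and independent of the rewards. Entries within a slot may be correlated.

In each slot the agents bid their costs. The mechanism then chooses a matching $\boldsymbol x^t$ of agents to arms and non-negative payments. Let $f_n^t=\sum_kx_{n,k}^t$. Welfare is rewards minus costs, and profit is rewards minus payments.

The benchmark $S^*$ is the largest expected welfare per slot of a randomized policy $\boldsymbol x^*(\boldsymbol c)$ that uses each agent $n$ with probability at most $\phi_n$. Such a policy pulls each arm with probability at most $\rho$. Under truthful bids, define

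$$\mathtt{Reg}(T)=TS^*-\mathbb E[\text{total welfare}],\qquad \mathtt{Vio}(T)=\sum_n\mathbb E\Big(\sum_tf_n^t-\phi_nT\Big)^+,$$

and let $\mathtt{Pro}(T)$ be the expected total profit.

### B. Participation Requirements

**Definition 1 (Admissibility).** A mechanism is *admissible* if, in every slot and for any other bids, a truthful bid maximizes the agent's payoff in that slot and makes it non-negative.

This is the incentive guarantee of [1]. It implies that welfare is at least profit in every slot.

**Definition 2 (Deficit and Solvency).** A mechanism has *deficit at most $D$* if $\mathtt{Pro}(T)\ge-D$ on every instance. Its *cash* is $D$ plus its realized profit so far. It is *$D$-solvent* if its cash is never negative.

Solvency is the stronger property. Requirement 2 of [1] asks for deficit zero.

**Definition 3 (Long-Run Truthfulness).** A mechanism is *long-run truthful* on a class of instances if, on each of them, truthful bidding maximizes every agent's expected total payoff when the others bid truthfully.

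**Definition 4 (Dedicated Market).** Here $N=K$ and every $\phi_n=1$. Agent $n$ has a fixed private cost $c_n$ for arm $n$, and cost $1$ for every other arm.

## IV. Mechanism Design

### A. Overview

Set

$$L=2\ln(2KNT),\qquad \eta=\sqrt{K/(\Phi T)},\qquad M=12\sqrt{LK\Phi T}.$$

Mechanisms $\mathfrak B$ and $\mathfrak C$ first try to raise the cash from $D$ to $M$, and then run an auction stage. Mechanism $\mathfrak B$ raises cash by a doubling stage, and $\mathfrak C$ by a testing stage. If $D\ge M$, the auction stage starts at once. A third mechanism, $\mathfrak D$, is for dedicated markets.

An *estimator* records the rewards that one subroutine collects from one arm. Its index $\hat r_k$ is initially $1$. After $i$ samples with mean $\tilde r$, it is $\min\{1,\tilde r+\sqrt{L/i}\}$.

### B. Auction Stage

This stage is the mechanism of [1] with retuned parameters and fresh estimators. It chooses a maximum-weight matching for the weights $\hat r_k-\hat c_{n,k}-\lambda_n$, where $\hat c$ denotes bids. Only edges of positive weight are used.

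An agent $n$ matched to arm $k$ receives $\hat r_k-\lambda_n$, less the weight that its presence takes from the others. The multipliers start at zero and follow

$$\lambda_n\leftarrow\big(\lambda_n+\eta(f_n^t-\phi_n)\big)^+.$$

The stage halts permanently if the cash falls below $K$.

### C. Doubling Stage

Let $J=\max\{1,\lceil\log_2(1/\eta)\rceil\}$, so that $J\le L$ and $\eta/2\le2^{-J}\le\eta$. The stage runs in epochs. An epoch that starts with cash $B<M$ proceeds as follows.

1. Create a *track* for each $s\in\{2^{-1},\dots,2^{-J}\}$. It gets an account holding $B/J$, fresh estimators, and a uniformly random set $A_s$ of $K_s=\min\{K,\lfloor Bs/(20LJ)\rfloor\}$ arms.
2. Give slots to the tracks in rotation. A track idles if its account is below $K_s$.
3. In a track's $i$-th slot, agent $n$ is *eligible* if the track has used it fewer than $\phi_ni$ times.
4. Track $s$ posts the price $\hat r_k-s$ for each $k\in A_s$. In index order, each eligible agent receives the remaining arm that maximizes price minus bid, provided this is non-negative. The profit goes to the track's account.
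5. End the epoch when some account reaches $2B$.

A track with a small margin $s$ explores deeply, so it can afford only a few arms.

### D. Testing Stage

Let $\delta=(\ln T)^{-1/4}$, $I=\lceil\log_2D\rceil$ and $b=(D/K-I)/(1+\delta)$. Put $u_0=\rho$ and $u_j=\delta\rho2^{-j}$ for $1\le j\le I$.

1. For $n_0=\lceil12L/u_I\rceil$ slots, pull nothing and record the lowest bid for each arm. Let $\pi_{k,j}$ be the $\lceil n_0u_j/2\rceil$-th smallest record for arm $k$.
2. For each $k$ and $1\le j\le I$, open a *test* with an account holding $1+bu_{j-1}/\rho$. These accounts total at most $D$.
3. Use only every $\lceil1/\min_n\phi_n\rceil$-th slot, and give these slots to the tests in a fixed rotation.
4. In its slot, test $(k,j)$ buys a pull of arm $k$ at price $\pi_{k,j}$ from the first agent, if any, who bids at most that price. The profit goes to its account. The test closes, and idles thereafter, once the account is below $1$.
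5. End the stage when some account reaches $M$.

### E. Clock Mechanism $\mathfrak D$

A *clock* of scale $b\ge1$ makes agent $n$ an offer for arm $n$ in every slot. After $i$ pulls with running means $\tilde r_1,\dots,\tilde r_i$, the price is

$$\min\Big\{1,\ \min_{1\le l\le i}\big(\tilde r_l+\sqrt b\,l^{-3/4}\big)\Big\}-\frac1b .$$

The clock stops permanently when the agent bids above the price or declines.

Let $H_K=\sum_{j\le K}1/j$, $\beta=D/(10H_K)$ and $T_1=\lceil20K\beta^2\rceil$. Agent $n$ starts with a clock of scale $\beta/j_n$, where the $j_n$ are independent and uniform on $\{1,\dots,K\}$. An agent *survives* if its clock makes $T_1$ pulls.

After slot $T_1$, agent $n$ gets a new clock of scale $\beta$ if some **other** agent survived. Otherwise it keeps its first clock.

## V. Performance Analysis

### A. Limits of Any Mechanism

**Theorem 1.** *Consider a mechanism that pays each agent at least its cost and has deficit at most $D$. It may observe the costs directly. Let $R$ and $V$ be its worst-case regret and violation.*

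*(a) If $\Phi\le K$, $\rho T\ge25$, $0\le D\le K\sqrt{\rho T}/5$ and $V\le\rho T/100$, then*
$$R\ge\frac T{900}\min\Big\{\Phi,\frac{\rho K}D\Big\}.$$

*(b) Fix $K$ and the caps. If $T,D\to\infty$ with $D=o(\sqrt T)$ and $V=o(T)$, then*
$$R\ge(1-o(1))\frac{\rho KT}{8eD}.$$

Taking $D=0$ in (a) shows that exact participation and small violation force linear regret.

### B. Performance of Mechanisms $\mathfrak B$ and $\mathfrak C$

**Theorem 2.** *Suppose $K\le\Phi T$ and $N\le\sqrt{K\Phi T}$. For every $D>0$, mechanism $\mathfrak B$ is admissible and $D$-solvent. On every instance, with absolute constants,*
$$\mathtt{Reg}(T)=O\Big(L^4\frac{\rho KT}D+L^5\sqrt{K\Phi T}\Big),\qquad \mathtt{Vio}(T)=O\big(N\sqrt{\Phi T/K}+NL^2\big).$$

Substituting into Theorems 1(a) and 2 gives the deficit needed at the regret level of [1].

**Corollary 1.** *Assume the conditions of Theorem 2 and $1\le\Phi\le K$. With $D=\sqrt{KT/\Phi}$, mechanism $\mathfrak B$ has regret $\tilde O(\sqrt{K\Phi T})$. Conversely, let $a\ge1$ and $a\sqrt{K\Phi T}<\Phi T/900$. An admissible mechanism with regret at most $a\sqrt{K\Phi T}$ and violation at most $T/100$ needs $D\ge\sqrt{KT/\Phi}/(900a)$.*

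The corollary has two implications.

- First, it gives a new form of the power of crowd. At this regret level, the required reserve shrinks as the capacity $\Phi$ grows.
- Second, the gain over $\mathfrak A$ is not merely a tighter analysis. Take $N\le K/2$ uncapped agents, zero costs, and rewards equal to $1/2$. Then $\mathfrak A$ pays every agent its $N$-th highest index. In slot $t$, at least half the arms have at most $2Nt/K$ samples. That index therefore exceeds $1/2$ by at least $\min\{1/2,\sqrt{3K\ln t/(4Nt)}\}$, and $\mathfrak A$ loses $\Omega(\sqrt{K\Phi T\ln T})$ for large $T$.

For smaller reserves, the logarithmic gap closes completely.

**Theorem 3.** *Fix $K$ and the caps, and let $T,D\to\infty$ with $D=o(\sqrt T/\ln^4T)$. Mechanism $\mathfrak C$ is admissible and $D$-solvent. Uniformly over instances, $\mathtt{Vio}(T)=O(\sqrt T)$ and*
$$\mathtt{Reg}(T)\le(1+o(1))\frac{\rho KT}{8eD}.$$

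This matches Theorem 1(b), although that bound allows public costs and restricts only the expected loss.

### C. Forward-Looking Agents

Mechanism $\mathfrak C$ sets its prices from past bids, which a patient agent could exploit. The next theorem gives the cost of preventing this.

**Theorem 4.** *Fix $K\ge4$, and let $T,D\to\infty$ with $D=o(\sqrt T)$. Restrict attention to dedicated markets. Let $R^*$ be the optimal worst-case regret of admissible, long-run truthful mechanisms with deficit at most $D$. For large $T$,*
$$\frac{\lfloor\log_4K\rfloor}{4096}\cdot\frac{KT}D\ \le\ R^*\ \le\ 400H_K\cdot\frac{KT}D,$$
*and mechanism $\mathfrak D$ satisfies the upper bound.*

The principal must look for profitable arms at about $\ln K$ different margins. A low-cost agent can imitate a supplier at any of them, so it collects a rent for each.

## VI. Conclusions and Future Works

Reinvesting early profit makes the leading regret–deficit trade-off independent of $\Phi\ge1$. Slot-by-slot truthfulness costs nothing to first order, while long-run truthfulness costs a factor $\Theta(\ln K)$ in dedicated markets. Two questions remain open: whether the logarithms in Theorem 2 can be removed, and how Theorem 4 extends to general costs and caps.

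## Appendix A: Proof of Theorem 1

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. We use the following fact [13]. Suppose two instances differ only in that some Bernoulli arms have mean $\mu_0$ in the first and $\mu_1$ in the second. Let $Z$ count the pulls of these arms. Then every statistic $Y\in[0,1]$ of the history satisfies

$$\mathrm{kl}(\mathbb E_0Y,\mathbb E_1Y)\le\mathbb E_0[Z]\,\mathrm{kl}(\mu_0,\mu_1).\tag{1}$$

Fix an integer $1\le j\le K$ and $\gamma\in(0,1]$. Put $\Delta=\frac12\tanh(\gamma/4)$. Then $\Delta\ge\gamma/9$ and $\mathrm{kl}(\frac12-\Delta,\frac12+\Delta)=\gamma\Delta$. Let all costs equal $1/2$.

In instance 0, every arm is Bernoulli with mean $\frac12-\Delta$. Expected welfare is at least $-D$, so there are at most $D/\Delta$ pulls in expectation. Choose the $j$ arms with the fewest expected pulls. Their total $Z$ satisfies $\mathbb E_0Z\le jD/(K\Delta)$.

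In instance 1, these arms have mean $\frac12+\Delta$. Let $\Phi_j=\min(j,\Phi)$. The fractional matching $x_{n,k}=\phi_n\Phi_j/(j\Phi)$ on these arms is a mixture of matchings and respects the caps. Hence $S^*\ge\Phi_j\Delta$.

Put $Y=\min\{1,Z/(\Phi_jT)\}$. The count $Z$ is at most $jT$, and also at most $\Phi T$ plus the realized violation. Thus $\mathbb E_1Z\le\Phi_jT\,\mathbb E_1Y+V$. Expected welfare is at most $\Delta\mathbb E_1Z$, so

$$R\ge\Delta\big(\Phi_jT(1-\mathbb E_1Y)-V\big).\tag{2}$$

We have $\mathbb E_0Y\le\varepsilon:=jD/(K\Delta\Phi_jT)$. Also $\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\mathrm{ent}(p)$, where $\mathrm{ent}$ is the binary entropy. For $\varepsilon\le1/2$, inequality (1) therefore gives

$$1-\mathbb E_1Y\ge\exp\Big(-\frac{\gamma jD/K+\mathrm{ent}(\varepsilon)}{1-\varepsilon}\Big).\tag{3}$$

*(a)* If $D\ge K$, take $j=1$ and $\gamma=K/D$. Otherwise take $\gamma=1$ and $j=\min\{K,\lfloor K/D\rfloor\}$, with $j=K$ when $D=0$. In both cases $\gamma jD/K\le1$ and $\varepsilon\le9/25$. The right side of (3) is then at least $1/(4e^2)>0.03$, and (2) gives $R\ge\gamma\Phi_jT/450$. Finally, $\gamma\Phi_j\ge\frac12\min\{\Phi,\rho K/D\}$.

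*(b)* Take $j=1$ and $\gamma=K/D$. Then $\Delta\sim K/(8D)$ and $\varepsilon\to0$, so the right side of (3) tends to $1/e$. Apply (2). ∎

## Appendix B: Estimators and the Auction Stage

Assume the conditions of Theorem 2. They also hold in Theorem 3 for large $T$.

Every slot of $\mathfrak B$ and $\mathfrak C$ is idle, uses sequential posted prices, or uses VCG payments for an affine objective. Both mechanisms are therefore admissible. A pull costs the principal at most $1$, so the idling, closing and halting rules give solvency.

Call an estimator *accurate* while, for every $i$ so far, the mean of its first $i$ samples is within $\sqrt{L/i}$ of $\bar r_k$. At most $KT$ estimators ever receive a sample. By Hoeffding's inequality, some estimator becomes inaccurate with probability at most $2KT^2e^{-2L}\le1/(2KT)$.

An accurate estimator has $\hat r_k\ge\bar r_k$. Summing over its $h$ pulls, with the index in force at each pull,

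$$\sum(\hat r_k-\bar r_k)\le5\sqrt{Lh},\qquad\sum(\hat r_k-r_k^t)\le6\sqrt{Lh}.\tag{4}$$

Indeed, for $h\ge1$ the first sum is at most $1+\sum_{1\le i<h}2\sqrt{L/i}$, which needs accuracy only before the last pull. The second sum exceeds the first by at most $\sqrt{Lh}$.

**Lemma 1.** *Suppose the auction stage starts with cash at least $M$ and $T'$ slots left. It uses agent $n$ at most $\phi_nT'+2/\eta$ times, and its expected welfare is at least $T'S^*-M$.*

*Proof.* Agent $n$ is matched only if $\lambda_n<1$, so always $\lambda_n\le1+\eta\le2$. The update gives $\eta\sum_t(f_n^t-\phi_n)\le2$, which is the first claim. In total there are at most $\Phi T+2N/\eta\le3\Phi T$ pulls.

Let $\sigma$ count the slots that begin with all of the stage's estimators accurate. A pull of arm $k$ costs at most $\hat r_k$. By (4) and Cauchy–Schwarz, the loss before any such slot is at most $6\sqrt{3LK\Phi T}\le M-K$. So the stage has not halted.

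In each of these slots, compare $\boldsymbol x^t$ with $\boldsymbol x^*(\boldsymbol c^t)$:

$$\sum_{n,k}(\bar r_k-c^t_{n,k})x^t_{n,k}\ge\sum_{n,k}(\bar r_k-c^t_{n,k}-\lambda_n)x^*_{n,k}+\sum_n\lambda_nf_n^t-\sum_{n,k}(\hat r_k-\bar r_k)x^t_{n,k}.$$

Given the past, the first sum on the right has mean at least $S^*-\sum_n\lambda_n\phi_n$. Squaring the update and telescoping gives

$$\sum_{t\le\sigma}\sum_n\lambda_n^t(f_n^t-\phi_n)\ge-\frac\eta2\sum_{t\le\sigma}\sum_n(f_n^t+\phi_n)\ge-2\sqrt{K\Phi T}.$$

The estimation terms total at most $5\sqrt{3LK\Phi T}$ by (4). Slots after $\sigma$ add at most $2KT/(2KT)=1$ to the expected regret. These three losses sum to at most $M$. ∎

Let $T_0\le T$ be the length of the doubling or testing stage. If that stage is run, its welfare is at least $-D\ge-M$. Lemma 1 thus yields

$$\mathtt{Reg}(T)\le S^*\,\mathbb E[T_0]+2M.\tag{5}$$

## Appendix C: Proof of Theorem 2

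**Violation.** If $D<1$, every $K_s$ is zero and nothing is pulled. Otherwise there are $O(L)$ epochs, since each completed epoch doubles the cash. A track with $i$ slots uses agent $n$ fewer than $\phi_ni+1$ times. Summing over tracks and applying Lemma 1 gives the bound.

**Regret.** By (5) and $T_0\le T$, we may assume

$$S^*\ge\max\{2\eta\Phi,\ 1280L^4\rho K/D\}.\tag{6}$$

Since $S^*\le\rho K$, this implies $D\ge1$.

*Step 1: One margin carries much of the welfare.* A pull by $\boldsymbol x^*$ has *class $s$* if $\bar r_k-c_{n,k}\in(s,2s]$. Pulls in no class contribute at most $\eta\Phi\le S^*/2$. Let $p_k\le\rho$ be the probability of a class-$s$ pull of arm $k$, and let $P=\sum_kp_k$. For some $s$, which we now fix,

$$sP\ge S^*/(4J).\tag{7}$$

*Step 2: The random set is representative.* Consider an epoch with cash $B\ge D$, and put $\kappa=Bs/(20LJ)$. By (6) and (7), $\kappa P/K\ge16\rho L$. Since $P\le\rho K$, we get $\kappa\ge16$ and $K_s\ge\min\{K,\kappa/2\}$.

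Let $P_A=\sum_{k\in A_s}p_k$. If $K_s=K$, then $P_A=P$. Otherwise its mean $PK_s/K$ is at least $8\rho L$. The Chernoff bound, which holds for sampling without replacement [14], shows that with probability at least $1-e^{-L}$,

$$P_A\ge PK_s/(2K).\tag{8}$$

Condition on such a set $A_s$.

*Step 3: Few pulls end the epoch.* Suppose the track's estimators are accurate after $h=\sum_kh_k$ pulls. By (4) and $6\sqrt{Lh_k}\le sh_k/2+18L/s$, its account holds at least

$$\frac BJ+\frac{sh}2-\frac{18LK_s}s\ \ge\ \frac{sh}2+\frac B{10J}\ \ge\ K_s.$$

So the track does not idle. Let $\tau$ count its slots in this epoch that begin with its estimators accurate, and let $Z$ count the pulls in those slots. Before the last of them the account is below $2B$. Hence $Z\le4B/s+K_s\le5B/s$.

*Step 4: Pulls arrive quickly.* For the analysis, draw $\boldsymbol x^*(\boldsymbol c^t)$ in each of these $\tau$ slots. Consider its class-$s$ pairs $(n,k)$ with $k\in A_s$. Whether a slot is counted depends only on the past, so the expected number of such pairs is $P_A\mathbb E\tau$.

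For each pair, the price $\hat r_k-s$ exceeds $c^t_{n,k}$. Therefore the track pulls arm $k$, or it uses agent $n$, or agent $n$ is ineligible. The first two cases cover at most $2Z$ pairs.

Eligibility also depends only on the past. The third case thus covers at most $\sum_n\phi_n\mathbb E\tau_n$ pairs in expectation, where $\tau_n$ counts the slots in which $n$ is ineligible. If the last such slot is the track's $i$-th, agent $n$ has been used at least $\phi_ni\ge\phi_n\tau_n$ times. So $\sum_n\phi_n\tau_n\le Z$, and

$$P_A\,\mathbb E\tau\le3\,\mathbb EZ\le15B/s.$$

*Step 5: Summing over epochs.* If the estimators stay accurate, the epoch lasts at most $J(\tau+1)$ slots. Using $P_A\le K_s\le B/s$, then (7) and (8),

$$S^*J\,\mathbb E[\tau+1]\le\frac{16JBS^*}{sP_A}\le\frac{128J^2BK}{K_s}\le128J^2\max\Big\{M,\frac{40LJK}s\Big\}.$$

Since $K/s\le2\sqrt{K\Phi T}$, this is $O(L^4\sqrt{K\Phi T})$. An inaccuracy or a failure of (8) occurs with total probability $O(1/(KT))$, which adds $O(1)$ to $S^*\mathbb E[T_0]$. Sum over the $O(L)$ epochs and apply (5). ∎

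## Appendix D: Proof of Theorem 3

The testing stage respects every cap, so Lemma 1 gives the violation bound. For the regret, (5) lets us assume $S^*>0$. Let $\underline c_k=\min_nc_{n,k}$.

*Step 1: Prices.* With probability at least $1-2KIe^{-L}$, the prices are such that a fresh cost matrix satisfies

$$\Pr(\underline c_k<\pi_{k,j})\le u_j,\qquad\Pr(\underline c_k\le\pi_{k,j})\ge u_j/4\qquad\text{for all }k,j.\tag{9}$$

To see this, generate the records by applying the quantile function of $\underline c_k$ to uniform variables. It suffices that the corresponding uniform order statistic lies in $[u_j/4,u_j]$. By the Chernoff bound, each side fails with probability at most $e^{-n_0u_j/12}\le e^{-L}$. Failure adds $O(1)$ to (5), so we condition on prices satisfying (9).

*Step 2: Welfare is bounded by the margins.* Put $\Delta_{k,j}=(\bar r_k-\pi_{k,j})^+$. Considering the largest $j$, if any, with $\underline c_k<\pi_{k,j}$ gives

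$$\bar r_k-c_{n,k}\le\Delta_{k,1}+\sum_{1\le j<I}\Delta_{k,j+1}\mathbf 1[\underline c_k<\pi_{k,j}]+\mathbf 1[\underline c_k<\pi_{k,I}].$$

The policy $\boldsymbol x^*$ pulls each arm with probability at most $u_0$. Hence

$$S^*\le\sum_{k,j}u_{j-1}\Delta_{k,j}+Ku_I.$$

Call a test *useful* if $u_{j-1}\Delta_{k,j}\ge\theta:=\delta S^*/(KI)$. Since $Ku_I\le\delta\rho K/D$,

$$\sum_{\text{useful}}u_{j-1}\Delta_{k,j}\ge(1-\delta)S^*-\delta\rho K/D.\tag{10}$$

*Step 3: Some useful test stays open.* Extend each test's cumulative profit to an infinite random walk $W$, ignoring closure. The tests use disjoint predetermined slots, so these walks are independent.

For a useful test, Hoeffding's lemma makes $\exp(-8\Delta_{k,j}W)$ a supermartingale. By the maximal inequality, $W$ ever falls below $-bu_{j-1}/\rho$ with probability at most $\exp(-8bu_{j-1}\Delta_{k,j}/\rho)$.

Let $F$ be the event that every useful walk falls below its level. By (10) and $b\le D/K$,

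$$\Pr(F)\le e^{8\delta}\exp\big(-8b(1-\delta)S^*/\rho\big).$$

The inequality $xe^{-ax}\le1/(ea)$ now gives

$$TS^*\Pr(F)\le\frac{e^{8\delta}\rho T}{8e(1-\delta)b}=(1+o(1))\frac{\rho KT}{8eD}.\tag{11}$$

*Step 4: An open useful test finishes quickly.* By (9) and $u_j\ge\delta u_{j-1}/2$, a useful walk has drift at least $\delta\theta/8$. Its steps are at most $1$. By Wald's identity, it reaches $M$ within $8(M+1)/(\delta\theta)$ steps in expectation.

Each test takes one step every $G=KI\lceil1/\min_n\phi_n\rceil$ slots. Outside $F$, the length $T_0$ is at most $n_0$ plus $G$ times the sum of the useful walks' hitting times. Thus

$$S^*\,\mathbb E[T_0\mathbf 1_{F^c}]\le Kn_0+\frac{8G(KI)^2(M+1)}{\delta^2}=O(\sqrt T\ln^4T).$$

This term and $M$ are both $o(T/D)$. Combine with (5) and (11). ∎

## Appendix E: Proof of Theorem 4

### 1) Lower bound

Let $m=\lfloor\log_4K\rfloor$ and $R=mKT/(4096D)$. Suppose that the regret is always at most $R$. Put $\xi_0=0$ and, for $1\le i\le m$,

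$$j_i=2^{m-i},\qquad\xi_i=\frac{2R}{j_iT}.$$

For large $T$ we have $R^2\ge KT$ and $m\xi_m\le1/8$.

Give each agent an independent uniform *level* $\ell_n\in\{0,\dots,m\}$ and the cost $c_n=\frac12+\xi_{\ell_n}$. Arm $n$ has the level of agent $n$. Let every arm be Bernoulli with mean $1/2$, and let $Z_i$ count all pulls of level-$i$ arms.

*Step 1: Rents.* Fix the other agents' levels. When $\ell_n=i$, let $U(i)$ be agent $n$'s expected payoff and $X(i)$ its expected number of pulls of arm $n$. An agent of level $i-1$ can bid as level $i$ throughout. Since $\xi_i-\xi_{i-1}\ge\xi_i/2$, truthfulness gives

$$U(i-1)\ge U(i)+\tfrac12\xi_iX(i).$$

Together with $U(m)\ge0$, this yields $\sum_iU(i)\ge\frac12\sum_ii\,\xi_iX(i)$.

Profit equals welfare minus the agents' payoffs. A pull by the arm's own agent has non-positive expected welfare. Any other pull has expected welfare $-\frac12\le-\frac12i\xi_i$. Averaging over the levels, we obtain

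$$D\ge\frac12\sum_{i=1}^mi\,\xi_i\,\mathbb EZ_i.\tag{12}$$

*Step 2: Every level must be explored.* Fix a profile with $K_i\ge j_i$ arms of level $i$. Choose the $j_i$ of them with the fewest expected pulls. Let $Z$ count their pulls, and put $Y=Z/(j_iT)$.

In an alternative instance, raise the means of these arms to $\frac12+2\xi_i$. There the regret is at least $2R(1-\mathbb E_1Y)$, so $\mathbb E_1Y\ge1/2$.

Suppose that $\mathbb E_0Z<1/(128\xi_i^2)$. Then $\mathbb E_0Y<j_iT/(512R^2)\le1/4$. Since $\mathrm{kl}(\frac12,\frac12+2\xi_i)\le16\xi_i^2$, inequality (1) and Pinsker's inequality give $\mathbb E_1Y-\mathbb E_0Y<1/4$. This is a contradiction. Consequently,

$$\mathbb E[Z_i\mid\boldsymbol\ell]\ge\frac{K_i}{128j_i\xi_i^2}=\frac{K_iT}{256R\xi_i}.$$

*Step 3: Summing over levels.* We have $j_i\le\sqrt K/2$ and $m+1\le\sqrt K$. Therefore

$$\mathbb E\big[K_i\mathbf 1[K_i\ge j_i]\big]\ge\frac K{m+1}-j_i\ge\frac K{2(m+1)}.$$

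Substituting into (12) gives $D\ge mKT/(2048R)=2D$, a contradiction.

### 2) Upper bound

For large $T$ we have $\beta\ge K$ and $T_1\le T$, so $\mathfrak D$ is well defined. It is admissible because it posts prices.

An agent cannot affect whether it receives a second clock. On each clock, a strategy only chooses when to stop a non-increasing sequence of prices. Stopping at the first price below cost is optimal on every sample path. Hence $\mathfrak D$ is long-run truthful.

**Lemma 2.** *Consider a clock of scale $b$ facing a truthful agent, and let $\Delta=\bar r_n-c_n$.*

*(i) If $\Delta>0$, the clock ever stops with probability at most $16/(\Delta b)^2$. Hence $\Delta\Pr(\text{stop})\le4/b$.*

*(ii) Its expected profit is at least $\mathbb E[\text{pulls}]/(2b)-10b$.*

*Proof.* (i) We may assume $\Delta b\ge4$. Put $z=\Delta/2$. Stopping requires $l(\bar r_n-\tilde r_l)>\sqrt b\,l^{1/4}+zl$ for some $l$. By Hoeffding's maximal inequality, this happens for some $l\in[2^i,2^{i+1})$ with probability at most

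$$\exp(-b2^{-i/2}-z^22^i)\le\frac{t_ie^{-t_i}}{(zb)^2},\qquad t_i=z^22^i.$$

Here we used $e^{-y}\le y^{-2}$. Since $te^{-t}\le2\int_{t/2}^te^{-v}dv$, the sum over $i$ is at most $2/(zb)^2\le16/(\Delta b)^2$. The second claim follows from $\min(1,y^2)\le y$.

(ii) A reward is independent of the decision to pull and of the price. It therefore suffices to bound the sum of $\mathbb E(\text{price}-\bar r_n+\frac1{2b})^+$ over all potential pulls. This sum is at most

$$1+\sum_{l\ge1}\Big(\sqrt b\,l^{-3/4}-\frac1{4b}\Big)^++\sum_{l\ge1}\int_{1/(4b)}^\infty e^{-2lv^2}dv\ \le\ 1+4^{4/3}b+2b\ \le\ 10b.\qquad∎$$

*Deficit.* Let $p$ be the probability that some agent survives. Every scale is at most $\beta$, and the first scales have expected sum $\beta H_K$. By Lemma 2(ii), the first clocks earn at least $pT_1/(2\beta)-10\beta H_K$ in expectation. The second clocks lose at most $10K\beta p$. The choice of $T_1$ gives $\mathtt{Pro}(T)\ge-D$.

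*Regret.* Let $\Delta_n=(\bar r_n-c_n)^+$, so that $S^*=\sum_n\Delta_n$. Arms with $\bar r_n<c_n$ lose at most $D+10K\beta$ in welfare, by Lemma 2(ii). During the first $T_1$ slots, the other arms forgo at most $4K^2T_1/\beta=O(K^3D)$, by Lemma 2(i).

Let $q_n$ be the probability that agent $n$'s first clock would ever stop if run forever. After slot $T_1$, agent $n$ is idle only if its second clock has stopped or all $K$ first clocks have stopped. The first clocks are independent. The welfare forgone per slot is thus at most

$$4K/\beta+S^*\prod_nq_n.$$

Put $x_n=\Delta_n\beta/(8K)$ and apply Lemma 2(i) in two cases.

- If $x_n\ge1$, then $q_n\le1/(4x_n^2)$.
- If $x_n<1$, the clock stops with probability at most $1/4$ whenever $j_n\le Kx_n$. Hence $q_n\le\exp(-\frac34(x_n-1/K))$.

In both cases $(1+x_n/2)q_n\le e^{3/(4K)}$. Since $\sum_nx_n\le2\prod_n(1+x_n/2)$,

$$S^*\prod_nq_n\le\frac{8K}\beta\cdot2e^{3/4}\le\frac{34K}\beta.$$

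Altogether $\mathtt{Reg}(T)\le380H_KKT/D+O(K^3D)$. The last term is $o(T/D)$ because $D=o(\sqrt T)$. ∎
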